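\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\Op}{O_{\mathbb{P}}(1)}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\medskip\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Convolution-type Distribution Function Estimates for Non-linear Auto-regressive Processes with an Arbitrary Innovation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Kim (2016) state central limit theorems for a convolution-type estimate of the stationary distribution function of an autoregression whose innovations have a smooth density. We remove the smoothness assumption. We consider location-scale autoregressions with summable coupling coefficients, a differentiable parametrization obeying moment bounds, and an asymptotically linear parameter estimate. Whatever the innovation law, the suitably centered estimate is root-$n$ asymptotically normal at Lebesgue-almost every point, and it has a Gaussian limit in $L^p$ on compact intervals for every $0<p<1$. The law may be discrete or singular, and the bandwidth may be zero. Neither the exceptional null set nor the restriction $p<1$ can be dropped. Convergence in $L^p$ for $1\le p\le2$, and uniformly on the line, is proved under additional conditions. It is characterized exactly for the AR(1) model with a positive coefficient and finitely many innovation values. We also derive the null limit of the associated test statistic and justify subsampling.
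\end{abstract}

\section{Introduction}

Let $X_i$ be a stationary causal solution of
\begin{equation}\label{model}
X_i=\mu_i(\theta_0)+\sigma_i(\theta_0)\epsilon_i,\qquad i\in\mathbb Z,
\end{equation}
where $\mu_i(\theta)$ and $\sigma_i(\theta)>0$ are known functions of $\theta\in\R^d$ and of finitely many lags $X_{i-1},X_{i-2},\ldots$. The innovations $\epsilon_i$ are iid with an unknown distribution function (c.d.f.) $F$. This paper asks how regular $F$ has to be for the convolution-type estimate of $F_X$, the c.d.f.\ of $X_i$, to be asymptotically normal.

The question comes from specification testing. A\"it-Sahalia (1996) and Corradi and Swanson (2005) compare a model-free estimate of the stationary law with the law that the model implies. The latter rarely has a closed form, so Kim, Zhang and Wu (2015) estimate its density by convolving fitted values with residuals. Schick and Wefelmeyer (2007) had studied such estimates for linear processes. Kim and Kim (2016) pass from densities to c.d.f.s. Their Theorems 1A and 1B state pointwise asymptotic normality and weak convergence on compact intervals. They concern homoskedastic contractions of order one with $F'$ and $F''$ bounded. A later version of that work is Kim, Koul and Kim (2023); our detailed comparisons are with the 2016 text.

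Following Zhao (2010), Truquet (2019) treats the density estimate in heteroskedastic models. For this harder target he assumes an innovation density with two bounded derivatives, geometric dependence and a lower bound on the bandwidth. M\"uller, Schick and Wefelmeyer (2006) estimate conditional c.d.f.s from residuals, again with a smooth innovation density. B\"ucher, Segers and Volgushev (2014) study the residual empirical process of an iid linear regression. They allow jumps in the error density by weakening the metric, an idea we also use. Among recent papers, Fan and Glynn (2026) treat plug-in estimation for a known recursion with observed noise, and Martin et al.\ (2026) test parametric transition densities. Estimated residuals do not arise in these two settings.

The usual reason for assuming a density is that one first linearizes the empirical c.d.f.\ of the residuals. For discrete innovations this c.d.f.\ need not even be consistent at the atoms. We show that the convolution estimate can be linearized nevertheless. Under Assumptions 1--4 below, which concern the kernel, the dependence, the parametrization and the estimate of $\theta_0$, we prove the following.
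\begin{itemize}
\item For \emph{every} innovation law, the central limit theorem holds at Lebesgue-almost every point (Theorem 1A) and in $L^p$ on compact intervals for all $0<p<1$ (Theorem 1B(a)). Any bandwidth tending to zero is allowed, with centering at the smoothed $F_X$.
\item Convergence in $L^1$ on compact intervals needs only absolute continuity of $F_X$ (Theorem 1B(b)). Under non-degeneracy conditions this is also necessary (Theorem 1C).
\item Convergence is uniform on the whole line if $F$ has a continuous density with mild decay, $1/\sigma_0(\theta_0)$ is integrable, and the coupling coefficients are $O(k^{-6})$ (Theorem 1B(c)). This case contains the two theorems of Kim and Kim (2016), with a corrected variance.
\end{itemize}
In the first two results, smoothness is replaced by Lebesgue's differentiation theorem and the Hardy--Littlewood maximal inequality, applied to parts of the stationary law.

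Section 2 contains the estimate, the assumptions and the limit theorems. Section 3 treats the specification test. Section 4 settles an example with discrete innovations, which shows that ``almost every'' and ``$p<1$'' are sharp.

\section{Methodology}

Let $\hat\theta$ estimate $\theta_0$ from $X_1,\ldots,X_n$ and the necessary initial lags. Put $\epsilon_j(\theta)=(X_j-\mu_j(\theta))/\sigma_j(\theta)$. For a bandwidth $b\ge0$ and a random variable $U$ independent of the data, write $Su(x)=\E_U\,u(x-bU)$. The convolution-type estimate is
\[
\hat F_c=SH_n(\cdot,\hat\theta),\qquad
H_n(x,\theta)=\frac1{n^2}\sum_{i,j=1}^n\one\{\mu_i(\theta)+\sigma_i(\theta)\epsilon_j(\theta)\le x\}.
\]
If $\sigma_i\equiv1$ and $U$ has density $K*K$, this is the estimate of Kim and Kim (2016) with kernel $K$. The location-scale form is the c.d.f.\ analogue of the estimate in Truquet (2019). We study
\[
W_n=\sqrt n\,(\hat F_c-SF_X).
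\]

\subsection{Assumptions}

We identify c.d.f.s with measures and omit the argument $\theta_0$. The letter $J$ denotes a compact interval, $J'=J+[-1,1]$, and $C$ is a constant that may change from line to line. Let $\I_i=(\epsilon_i,\epsilon_{i-1},\ldots)$ and $\mathcal P_i=\E[\,\cdot\,|\I_i]-\E[\,\cdot\,|\I_{i-1}]$. If $\xi_i$ is a function of $\I_i$ and $k\ge1$, then $\xi_i^{(k)}$ is obtained by replacing $\I_{i-k}$ with an independent copy. Put
\[
\tau_k=\E\min(1,|X_0-X_0^{(k)}|),\qquad
a_i(\theta)=\frac{\mu_i(\theta)-\mu_i}{\sigma_i},\qquad s_i(\theta)=\frac{\sigma_i(\theta)}{\sigma_i}.
\]
Let $\lambda=0$ if $\sigma_i(\theta)$ does not depend on $\theta$, let $\lambda=1$ otherwise, and set $\omega(x)=1+\lambda|x|$.

\st{Assumption 1.} {\it $U$ has a bounded symmetric density supported by $[-1,1]$. The bandwidth $b=b_n\in[0,1]$ is non-random and tends to $0$.}

\st{Assumption 2.} {\it $\sum_k\tau_k<\infty$.}

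\st{Assumption 3.} {\it Almost surely, $a_0$ and $s_0$ are continuous on a fixed neighborhood of $\theta_0$, are differentiable at $\theta_0$ with gradients $\dot a_0,\dot s_0$, and satisfy $|a_0(\theta)|+|s_0(\theta)-1|\le M_0|\theta-\theta_0|$ on that neighborhood. Here $M_0\ge1$ is a function of $\I_{-1}$ with $\E M_0^2<\infty$. Moreover, $\bar M_0=M_0(1+\sigma_0+\lambda|\mu_0|)$ has a finite moment of some order $q\in(1,2]$.}

\st{Assumption 4.} {\it $t_n:=\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^nR_i+\op$, where $R_i=R(\I_i)$ is centered and square integrable, and $\sum_{i\ge0}\|\mathcal P_0R_i\|_2<\infty$.}

\medskip
Assumptions 1, 3 and 4 are in force throughout. Assumption 2 is named whenever it is needed. For uniform results we sometimes add:

\st{Condition (C).} {\it $F$ has a continuous density $f$, and $\omega(y)f(y)\to0$ as $|y|\to\infty$.}

\medskip
The setting of Kim and Kim (2016) satisfies all of these. For a contraction with constant $\kappa<1$ we have $|X_0-X_0^{(k)}|\le\kappa^k|X_{-k}-X'_{-k}|$, where $X'_{-k}$ is a copy of $X_{-k}$. Any positive moment of $\epsilon_0$ therefore makes $\tau_k$ decay geometrically. For $\sigma_i\equiv1$, Assumption 3 is their Lipschitz condition with a square-integrable envelope. A bounded $F''$ implies (C) when $\lambda=0$. The support of $U$ is only a normalization. Kernels with negative values are also covered by the expansions below, since $K*K$ is then an affine combination of two densities.

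\subsection{Convolution c.d.f.\ estimation}

Write $h=n^{-1/2}$, $L_i(x)=(x-\mu_i)/\sigma_i$, $Y_{ij}=\mu_i+\sigma_i\epsilon_j$ and $Q(x,e)=\P(\mu_0+\sigma_0e\le x)$. Define
\[
\G_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\big[F(L_i(x))+Q(x,\epsilon_i)-2F_X(x)\big].
\]
The effect of estimating $\theta_0$ is described by
\begin{equation}\label{nu}
D_{ij}(x)=\sigma_i(\dot a_j-\dot a_i)+(x-\mu_i)(\dot s_j-\dot s_i),\qquad
\nu(I)=\E[D_{0*}(X_0);\,X_0\in I],
\end{equation}
where the index $*$ refers to an independent copy of the process. Since
\begin{equation}\label{Dbound}
|D_{ij}(x)|\le(M_i+M_j)\sigma_i\,\omega(L_i(x))\le2\omega(x)\bar M_iM_j,
\end{equation}
$\nu$ is an $\R^d$-valued measure on bounded sets. Let $\psi$ be the density of its absolutely continuous part. Under (C) we take the version
\begin{equation}\label{psi}
\psi(x)=\E[\sigma_0^{-1}D_{0*}(x)f(L_0(x))].
\end{equation}
By dominated convergence it lies in $C_0(\R)$, the space of continuous functions vanishing at infinity.

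We begin with the case of a known parameter.

\st{Lemma 1.} {\it $\sup_x|\sqrt n\{H_n(x,\theta_0)-F_X(x)\}-\G_n(x)|=\op$.}

\pf Let $\alpha_n$ be the empirical process of the innovations. Let $P_{n,x}$ be the empirical law of the $L_i(x)$, and $P_x$ their common law. The difference in the lemma equals $\int\alpha_n\,d(P_{n,x}-P_x)$. On an enlarged space, $\alpha_n=\mathbb U_n\circ F$ for a uniform empirical process $\mathbb U_n$.

Replace $\mathbb U_n(u)$ by $\mathbb U_n(\min\{\lfloor mu\rfloor,m-1\}/m)$. The integral changes by at most twice the modulus of continuity of $\mathbb U_n$ at $1/m$, which is negligible as $n\to\infty$ and then $m\to\infty$. The new integrand is $\sum_{k=1}^{m-1}c_{nk}\one\{y\ge e_k\}$, with $e_k=F^{-1}(k/m)$ and $c_{nk}=\Op$. The inequality $L_i(x)\ge e_k$ means $\mu_i+\sigma_ie_k\le x$. The Glivenko--Cantelli theorem for the ergodic sequences $(\mu_i+\sigma_ie_k)_i$ finishes the proof.\epf

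A \emph{predictable event} is a measurable set $A$ of innovation sequences. We write $A_i=\{\I_{i-1}\in A\}$, $\P(A)=\P(A_0)$ and $\hat\P(A)=n^{-1}\sum_{i\le n}\one_{A_i}$. The sure event is $\Omega$.

\st{Lemma 2.} {\it There is an absolute constant $C$ such that, for each predictable $B$, with probability at least $1-Cn^{-2}$ all intervals $I$ satisfy
\[
\Big|\frac1n\sum_{j=1}^n\one_{B_j}\one\{\epsilon_j\in I\}-\hat\P(B)F(I)\Big|\le n^{-1/4}\hat\P(B)F(I)+Cn^{-2/3}.
\]}

\pf Let $\gamma=n^{-1/4}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the sequences
\[
\exp\sum_{j\le k}\one_{B_j}\big[\pm\gamma(\one\{\epsilon_j\in I\}-F(I))-\gamma^2F(I)\big]
\]
are supermartingales. For a fixed $I$, the bound thus holds with last term $4n^{-3/4}\log n$, except with probability $2n^{-4}$. The quantiles $F^{-1}(k/n)$, $0<k<n$, cut the line into points and open gaps, each gap having mass at most $1/n$. Take a union bound over the $O(n^2)$ intervals made of these pieces. Every interval lies between two of them, possibly empty, whose masses differ by at most $2/n$.\epf

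Dependence enters through the functions
\[
w_k(x)=\E\big|\one\{X_0\le x\}-\one\{X_0^{(k)}\le x\}\big|,\qquad \bar w_m=\sum_{k\ge m}w_k .
\]
By Fubini's theorem, $\int_Jw_k\le\max(1,|J|)\tau_k$. Under Assumption 2, therefore, $\bar w_1$ is locally integrable and $\bar w_m\downarrow0$ almost everywhere.

Call a sequence $Z_n$ of centered random elements of a separable Hilbert space \emph{approximable} if, for each $\eta>0$, there is a centered square-integrable $\zeta_i=\zeta(\epsilon_i,\ldots,\epsilon_{i-m})$ with $\limsup_n\E\|Z_n-h\sum_{i\le n}\zeta_i\|^2<\eta$. By the central limit theorem for $m$-dependent sequences, finitely many approximable sequences converge jointly to a centered Gaussian limit, and their covariances converge.

Normalized sums of square-integrable martingale differences $\beta(\I_i)$ are approximable, because conditioning on $\epsilon_i,\ldots,\epsilon_{i-m}$ preserves the martingale property. So is $h\sum R_i$. Indeed, under Assumption 4, $\sum_{i\le n}R_i$ is within $o(\sqrt n)$ in $L^2$ of the martingale with increments $\sum_{k\ge i}\mathcal P_iR_k$ (Wu, 2007, Theorem 1). We denote the covariance matrix of the limit of $t_n$ by $\Sigma$.

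\st{Lemma 3.} {\it Let Assumption 2 hold. Let $\xi_i(x)$ be one of $\one_{A_i}F(L_i(x))$, $Q(x,\epsilon_i)$ and $\one\{X_i\le x\}$, and put $Z_n=h\sum_{i\le n}(\xi_i-\E\xi_i)$.

(a) If $A_0$ is determined by $\epsilon_{-1},\ldots,\epsilon_{-m+1}$, then
\[
\E(Z_n(y)-Z_n(x))^2\le2m|F_X(y)-F_X(x)|+2\bar w_m(x)+2\bar w_m(y).
\]

(b) Let $A=\Omega$. Then $Z_n(x)$ is approximable whenever $\bar w_1(x)<\infty$, and $Z_n$ is approximable in $L^2(J)$. Also
\begin{equation}\label{shift}
\lim_{u\to0}\ \sup_n\int_J\E(Z_n(x+u)-Z_n(x))^2dx=0 .
\end{equation}

(c) Let $A=\Omega$, let $F_X$ be continuous, and suppose $\sup_xw_k(x)=O(k^{-3})$. Then $Z_n$ is asymptotically equicontinuous on $\R$ for the distance $|F_X(x)-F_X(y)|$.}

\pf (a) For $k\ge m$ we have $\E|\xi_0(x)-\xi_0^{(k)}(x)|\le w_k(x)$. For the first choice of $\xi$, this follows by integrating the indicators in $w_k$ over $\epsilon_0$. For $x<y$, the variable $\zeta_i=\xi_i(y)-\xi_i(x)$ lies in $[0,1]$ and has mean at most $F_X(y)-F_X(x)$, which therefore bounds all its autocovariances. For $k\ge m$, the variable $\zeta_k^{(k)}$ is independent of $\zeta_0$, so
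\[
|\mathrm{Cov}(\zeta_0,\zeta_k)|=|\E\zeta_0(\zeta_k-\zeta_k^{(k)})|\le w_k(x)+w_k(y).
\]
Now sum over the lags.

(b) Put $d_i=\xi_i(x)-\E[\xi_i(x)|\epsilon_i,\ldots,\epsilon_{i-m+1}]$. Then $\E d_0^2\le\E|d_0|\le w_m(x)$, and $|\mathrm{Cov}(d_0,d_k)|\le w_k(x)$ for $k\ge m$ as above. Hence $\mathrm{Var}(h\sum d_i)\le2mw_m(x)+2\bar w_m(x)$. A summable nonnegative sequence $c_m$ has $\liminf mc_m=0$. Applying this to $w_m(x)$ and to $\int_Jw_m$ gives both approximability claims. By (a), for $|u|\le1$ the integral in (\ref{shift}) is at most $2m|u|+4\int_{J'}\bar w_m$ for every $m$.

(c) We use the largest-gap argument of Doukhan and Louhichi (1999). Center the $\zeta_i$ of part (a), and put $u=F_X(y)-F_X(x)$. Split a product $\zeta_{i_1}\cdots\zeta_{i_4}$, $i_1\le\cdots\le i_4$, at its largest gap $k$. Coupling the later factors shows that the covariance of the two parts is $O((k+1)^{-3})$. At most $3n(k+1)^2$ quadruples have largest gap $k$. The product of the two means vanishes unless the split is into pairs, and $\sum_k|\E\zeta_0\zeta_k|\le\sum_k\min(u,C(k+1)^{-3})\le Cu^{2/3}$. Thus
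\[
\E(Z_n(y)-Z_n(x))^4\le C(u^{4/3}+n^{-1}\log n).
\]
Take nested partitions of $\R$ into $2^r$ intervals of $F_X$-mass $2^{-r}$. The largest increment at level $r$ has $L^4$ norm at most $C(2^{-r/3}+2^rn^{-1}\log n)^{1/4}$. Summed over $r\ge r_0$ with $2^r\le n^{2/3}$, this is at most $C2^{-r_0/12}+o(1)$. By monotonicity of $\xi_i$, the oscillation within an interval of the last level exceeds the absolute increment by $O(n^{-1/6})$ at most.\epf

We next recall two facts about measures (Rudin, 1987, Chapter 7). For a positive measure $\rho$ put $\M_s\rho(x)=\sup_{0<r\le s}\rho([x-r,x+r])/(2r)$ and $\M=\M_\infty$. First, let $\rho$ be a locally finite signed measure whose absolutely continuous part has density $\rho'$. Then almost every $x$ is a \emph{Lebesgue point}, meaning that $\M_s|\rho-\rho'(x)\Leb|(x)\to0$ as $s\downarrow0$. In particular $|\rho'|\le\M|\rho|$ a.e. Second, $\Leb\{\M\rho>u\}\le C\rho(\R)/u$ for positive $\rho$. Taking $u=\rho_k(\R)^{1/2}$ and using the Borel--Cantelli lemma, we get
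\begin{equation}\label{BC}
\sum_k\rho_k(\R)^{1/2}<\infty\quad\Longrightarrow\quad\sum_k\M\rho_k(x)<\infty\ \text{ for a.e. }x.
\end{equation}

Write $x_n=x-bU$. At a Lebesgue point of a locally integrable function $u$ we have $\E|u(x_n)-u(x)|\to0$. Also, for positive $\rho$ and $r>0$,
\begin{equation}\label{K}
\E\rho([x_n-r,x_n+r])\le Cr\,\M_{r+b}\rho(x).
\end{equation}
For $r\ge b$, enlarge the interval to $[x-r-b,x+r+b]$. For $r<b$, use Fubini's theorem on that interval together with $\P(|x_n-z|\le r)\le Cr/b$.

For predictable $A$, let $\rho_A(I)=\P(A_0,X_0\in I)$, and let $f_A$ be the density of its absolutely continuous part. Put $\Lambda_n^A(x)=n^{-1}\sum_i\one_{A_i}F(L_i(x))$, which has mean $\rho_A((-\infty,x])$. For $c>0$ define
\[
\Delta_n^{A,c}(x)=\sup_{|v|\le c\,\omega(x)}\big|\sqrt n\{\Lambda_n^A(x+hv)-\Lambda_n^A(x)\}-vf_A(x)\big|.
\]
The next lemma takes the place of a Taylor expansion of $F$.

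\st{Lemma 4.} {\it (a) Under Assumption 2, $\E\,S\Delta_n^{A,c}(x)\to0$ for all $c$ and all $x$ outside a null set that depends only on $A$ and the model.

(b) Let (C) hold, and let $\mu_0,\sigma_0,1/\sigma_0$ be bounded on $A_0$. Then $f_A$ has a version with $\omega f_A\in C_0(\R)$, and $\sup_x\Delta_n^{A,c}(x)=\op$.}

\pf (a) The function $g_n(v)=\sqrt n\{\Lambda_n^A(x_n+hv)-\Lambda_n^A(x_n)\}$ is nondecreasing. So for $0<\eta\le1$,
\[
\sup_{|v|\le c}|g_n(v)-vf_A(x)|\le\eta f_A(x)+\frac1\eta\int_{-c-1}^{c+1}|g_n(v)-vf_A(x)|\,dv .
\]
Since $\omega(x_n)$ is bounded and $\E|f_A(x_n)-f_A(x)|\to0$ a.e., it suffices to prove
\begin{equation}\label{LET}
\int_{-c}^c\E|g_n(v)-vf_A(x)|\,dv\to0\quad\text{for all }c.
\end{equation}

Suppose first that $A$ depends on finitely many innovations. By (\ref{K}), for $|v|\le c$,
\[
\E\big|\E[g_n(v)|U]-vf_A(x)\big|\le Cc\,\M_{ch+b}|\rho_A-f_A(x)\Leb|(x),
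\]
which tends to zero at Lebesgue points of $\rho_A$. The centered part of $g_n(v)$ is $Z_n(x_n+hv)-Z_n(x_n)$. Let $x$ be a continuity point of $F_X$ and a Lebesgue point of every $\bar w_m$. Lemma 3(a) and (\ref{K}) give, for all large $m$,
\[
\limsup_n\int_{-c}^c\E(Z_n(x_n+hv)-Z_n(x_n))^2dv\le Cc\,\bar w_m(x).
\]
Letting $m\to\infty$ proves (\ref{LET}) almost everywhere.

For general $A$, choose events $A^k$ depending on finitely many innovations with $\P(A\triangle A^k)\le4^{-k}$. By (\ref{K}), replacing $A$ with $A^k$ changes the integral in (\ref{LET}) by at most $Cc^2\M\rho_{A\triangle A^k}(x)$ for a.e.\ $x$, uniformly in $n$. This tends to zero a.e.\ by (\ref{BC}).

(b) Condition (C) implies $\sup_z\sup_{|u|\le\eta\omega(z)}\omega(z)|f(z+u)-f(z)|\to0$ as $\eta\to0$. On $A_i$ we have $\omega(x)\le C\omega(L_i(x))$. By the mean value theorem, uniformly in $x$ and $|v|\le c\,\omega(x)$,
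\[
\sqrt n\{\Lambda_n^A(x+hv)-\Lambda_n^A(x)\}=\frac vn\sum_i\one_{A_i}\sigma_i^{-1}f(L_i(x))+o(1).
\]
Apply the ergodic theorem in the separable Banach space $C_0(\R)$ to the bounded elements $\one_{A_i}\sigma_i^{-1}\omega(\cdot)f(L_i(\cdot))$, whose mean is $\omega f_A$.\epf

We turn to the estimated parameter. After enlarging them by a factor of at most $4$, we may assume that $M_i$ and $\bar M_i$ take values in $\{1,2,4,\ldots\}$ and still satisfy (\ref{Dbound}). Since $\E M_0^2<\infty$, we have $h\max_{i\le n}M_i=\op$. For convergence in probability it therefore suffices to fix $\bar t\ge1$ and work on the event
\[
E_n=\{|t_n|\le\bar t,\ 12\bar th\max_{i\le n}M_i\le1\}.
\]
We do so from now on, and constants may depend on $\bar t$.

Evaluate $a_i,s_i$ at $\hat\theta$. Solving for $\epsilon_j$ shows that $\mu_i(\hat\theta)+\sigma_i(\hat\theta)\epsilon_j(\hat\theta)\le x$ if and only if $Y_{ij}\le x+\delta_{ij}(x)$, where
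\[
\delta_{ij}(x)=\sigma_i(a_j-a_is_j/s_i)+(x-\mu_i)(s_j/s_i-1).
\]
For large $n$ we have $s_i\in[1/2,3/2]$, and hence
\begin{equation}\label{delta}
|\delta_{ij}(x)|\le3\bar th(M_i+M_j)\sigma_i\,\omega(L_i(x))\le6\bar th\,\omega(x)\bar M_iM_j .
\end{equation}
Put $e_{ij}(x)=\one\{Y_{ij}\le x+\delta_{ij}(x)\}-\one\{Y_{ij}\le x\}$. For predictable $N$ define
\[
\D_n=\sqrt n\{H_n(\cdot,\hat\theta)-H_n(\cdot,\theta_0)\}=n^{-3/2}\sum_{i,j}e_{ij},\qquad
\T_n^N=n^{-3/2}\sum_{i,j}\one_{N_i\cup N_j}|e_{ij}|.
\]
Finally, let $\Phi_A=\sum_{r\ge0}2^r\M\rho_{A\cap\{\bar M=2^r\}}$.

\st{Lemma 5.} {\it Let $N^l$ be predictable events with $\P(N^l)\le2^{-l}$. Then $\Phi_\Omega<\infty$ and $\Phi_{N^l}\to0$ almost everywhere, and $\int_J|\D_n|=\Op$. Each of the following tends to zero in probability as $n\to\infty$ and then $l\to\infty$:

(a) $S\T_n^{N^l}(x)$, for almost every $x$;

(b) $\int_J\T_n^{N^l}$;

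(c) $\|\T_n^{N^l}\|_{L^p(J)}$, if $F$ has a density $f$ with $\omega f\in L^p(\R)$, $1<p<\infty$; and $\sup_x\T_n^{N^l}(x)$, under (C).}

\pf Put $N^0=\Omega$ and choose $\vartheta\in(0,1)$ with $(1-\vartheta)q>1$. The measure $2^r\rho_{N^l\cap\{\bar M=2^r\}}$ has mass at most
\[
2^r\min(2^{-l},C2^{-qr})\le C2^{-\vartheta l}2^{-((1-\vartheta)q-1)r}.
\]
By (\ref{BC}), $\sum_{l\ge0}\Phi_{N^l}<\infty$ almost everywhere, which is the first claim.

By (\ref{delta}) and the ergodic theorem,
\begin{equation}\label{L1}
\int_J\T_n^N\le\frac C{n^2}\sum_{i,j}(\one_{N_i}+\one_{N_j})\bar M_iM_j
\ \longrightarrow\ C\big(\E[\bar M_0;N_0]\,\E M_0+\E\bar M_0\,\E[M_0;N_0]\big).
\end{equation}
This gives (b). With $N=\Omega$ it gives the bound on $\D_n$.

If $e_{ij}(x)\ne0$, then $\epsilon_j$ lies in the closed interval $I_{ij}(x)$ with center $L_i(x)$ and radius $3\bar th(M_i+M_j)\omega(L_i(x))$. This interval depends on $j$ only through $M_j$. Apply Lemma 2 to the $O(\log n)$ events $\{M=2^k\}\cap N$ and $\{M=2^k\}\setminus N$ with $2^k\le\sqrt n$. Outside an event of vanishing probability, for all $x$,
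\begin{equation}\label{tail}
\T_n^N(x)\le2n^{-3/2}\sum_{i,j}(\one_{N_i}+\one_{N_j})F(I_{ij}(x))+Cn^{-1/6}\log n .
\end{equation}

For (a), fix $x$, let $c=6\bar t\,\omega(|x|+1)$, and put
\[
v_k^A=\E_U\ h\sum_i\one_{A_i}F\{e:|\mu_i+\sigma_ie-x_n|\le ch2^k\bar M_i\}.
\]
Splitting according to the value of $\bar M_i$ and using (\ref{K}) gives $\E v_k^A\le Cc\,2^k\Phi_A(x)$. Thus $v^A=\sum_k4^{-k}v_k^A$ has mean at most $Cc\,\Phi_A(x)$, uniformly in $n$. The proportion of indices $j$ for which $M_j=2^k$ and $B_j$ occurs is at most $4^{-k}n^{-1}\sum_jM_j^2\one_{B_j}$. So (\ref{tail}) and the ergodic theorem yield
\[
S\T_n^N(x)\le2\big(\E M_0^2+\op\big)v^N+2\big(\E[M_0^2;N_0]+\op\big)v^\Omega+\op .
\]
Part (a) now follows from the first claim.

For (c), let $1<p\le\infty$, $0<\eta\le1/2$ and $|u|\le1$. The map $y\mapsto y+u\eta\omega(y)$ has slope at least $1/2$, and $\omega(y)\le2\omega(y+u\eta\omega(y))$. Hence the function
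\[
y\mapsto F([y-\eta\omega(y),y+\eta\omega(y)])=\eta\int_{-1}^1\omega(y)f(y+u\eta\omega(y))\,du
\]
has $L^p$ norm at most $8\eta\|\omega f\|_p$; for $p=\infty$ this bounds its supremum. It follows that $\|F(I_{ij}(\cdot))\|_p\le Ch(M_i+M_j)\sigma_i^{1/p}\le Ch\bar M_iM_j$. Insert this in (\ref{tail}) and conclude as in (\ref{L1}).\epf

\st{Lemma 6.} {\it Let $\Xi_n=\D_n-t_n^\top\psi$.

(a) Under Assumption 2, $S|\Xi_n|(x)=\op$ for all $x$ outside a null set that depends only on the model.

(b) Under (C), $\sup_x|\Xi_n(x)|=\op$.}

\pf By Egorov's theorem, for each $l\ge1$ there is a predictable event $G=G^l$ with two properties. Its complement $N^l$ has probability at most $2^{-l}$. On $G_0$, the variables $\mu_0,\sigma_0,1/\sigma_0,M_0$ are bounded and the differentiability in Assumption 3 is uniform. On $G_i\cap G_j$, therefore,
\begin{equation}\label{lin}
|\sqrt n\,\delta_{ij}(x)-t_n^\top D_{ij}(x)|\le o(1)\,\omega(x),
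\end{equation}
where $o(1)$ is non-random and free of $i,j,x$. Let $\D_n^G=n^{-3/2}\sum_{i,j}\one_{G_i\cap G_j}e_{ij}$. Define $\psi_l$ like $\psi$, with the extra factor $\one_{G_0\cap G_*}$ in (\ref{nu}) and (\ref{psi}). Then
\begin{equation}\label{three}
|\Xi_n|\le|\D_n^G-t_n^\top\psi_l|+\T_n^{N^l}+\bar t\,|\psi_l-\psi| .
\end{equation}
By (\ref{Dbound}), $|\psi_l-\psi|\le C\omega\,(\Phi_{N^l}+\E[M_0;N_0^l]\,\Phi_\Omega)$ almost everywhere. So $\psi_l\to\psi$ a.e.\ by Lemma 5. Under (C) the convergence is uniform, by (\ref{Dbound}) and (\ref{psi}).

It remains to bound the first term of (\ref{three}) for fixed $l$. Let $\eta\in\{1,1/2,1/3,\ldots\}$. Cut the bounded range of $(\mu_0,\sigma_0,\dot a_0,\dot s_0)$ on $G_0$ into small cells. This gives a finite predictable partition of $G$ and non-random functions $d_{AB}$, indexed by pairs of cells, such that
\[
|d_{AB}(x)|\le C\omega(x),\qquad |D_{ij}(x)-d_{AB}(x)|\le\eta\,\omega(x)\ \text{ on }A_i\cap B_j .
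\]
Let $\Gamma^{AB}(x)=n^{-2}\sum_{i,j}\one_{A_i\cap B_j}\one\{Y_{ij}\le x\}$. By (\ref{lin}) and monotonicity, for large $n$ the value $\D_n^G(x)$ lies between the two sums
\[
\sum_{A,B}\sqrt n\,\big\{\Gamma^{AB}(x+hv_{AB}^\pm)-\Gamma^{AB}(x)\big\},\qquad v_{AB}^\pm=t_n^\top d_{AB}(x)\pm2\bar t\eta\,\omega(x).
\]
Apply Lemma 2 to the sum over $j$, separately for each $i$. With probability tending to one, uniformly in $x$ and $v$,
\begin{align*}
&\sqrt n\{\Gamma^{AB}(x+hv)-\Gamma^{AB}(x)\}\\
&\qquad=\hat\P(B)\big(1+O(n^{-1/4})\big)\sqrt n\{\Lambda_n^A(x+hv)-\Lambda_n^A(x)\}+O(n^{-1/6}).
\end{align*}
Here $\hat\P(B)\to\P(B)$. Comparing the defining measures gives $|\psi_l-\sum_{A,B}d_{AB}\P(B)f_A|\le\eta\,\omega f_G$ a.e. Hence, with constants $C,c$ depending on $l$ and $\eta$,
\begin{equation}\label{good}
|\D_n^G-t_n^\top\psi_l|\le C\sum_A\Delta_n^{A,c}+\big(3\bar t\eta+\op\big)\,\omega f_G+\op .
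\end{equation}
The $\op$ terms do not depend on $x$. The inequality holds off a non-random null set, and everywhere under (C).

For (a), apply $S$ to (\ref{three}) and (\ref{good}) at a common Lebesgue point of the functions $\omega f_{G^l}$ and $|\psi_l-\psi|$. Use Lemmas 4(a) and 5(a), letting $n\to\infty$, then $\eta\to0$, then $l\to\infty$. Only countably many events were used, all determined by the model, so one null set suffices. For (b), take suprema and use Lemmas 4(b) and 5(c).\epf

The main results follow. They are stated in terms of
\[
\chi_i(x)=F(L_i(x))+Q(x,\epsilon_i)-2F_X(x)+\psi(x)^\top R_i,\qquad r_n=W_n-\frac1{\sqrt n}\sum_{i=1}^n\chi_i .
\]
Gaussian limits are allowed to be degenerate.

\st{Theorem 1A.} {\it Let Assumptions 1--4 hold, and let $F$ be arbitrary. There is a set $\mathcal X\subset\R$, depending only on the model, whose complement has Lebesgue measure zero and on which $r_n(x)=\op$. The finite-dimensional distributions of $\{W_n(x),x\in\mathcal X\}$ converge to those of a centered Gaussian process $W$ with
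\[
\mathrm{Cov}(W(x),W(y))=\lim_n\frac1n\,\mathrm{Cov}\Big(\sum_{i\le n}\chi_i(x),\sum_{i\le n}\chi_i(y)\Big).
\]
If $b=O(n^{-1/2})$, in particular if $b=0$, the same holds for $\sqrt n(\hat F_c-F_X)$.}

\pf By Lemma 1 and Assumption 4,
\begin{equation}\label{dec}
r_n=(S\G_n-\G_n)+\bar\Xi_n+\op\,(1+|\psi|),\qquad
\bar\Xi_n=S\Xi_n+t_n^\top(S\psi-\psi),
\end{equation}
where $\op$ is uniform in $x$. For almost every $x$, Lemma 6(a) and the Lebesgue point property give $\bar\Xi_n(x)=\op$. Lemma 3(a), applied to the two parts of $\G_n$, gives
\[
\limsup_n\E(\G_n(x_n)-\G_n(x))^2\le C\bar w_m(x)
\]
for all $m$ and a.e.\ $x$. Hence the first term of (\ref{dec}) is negligible too. The Gaussian limit follows because $\G_n(x)$ and $h\sum R_i$ are approximable. Finally, $F_X$ is differentiable almost everywhere. At such points $SF_X-F_X=o(b)$, because $\E U=0$.\epf

For $p<1$, the space $L^p(J)$ carries the metric $\int_J|u-v|^p$.

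\st{Theorem 1B.} {\it Let Assumptions 1--4 hold. In each of the following spaces, $r_n\to0$ in probability and $W_n$ converges weakly to the centered Gaussian process $W$.

(a) $L^p(J)$ with $0<p<1$, without any further condition.

(b) $L^p(J)$ with $1\le p\le2$, if $F_X$ has a density $f_X$ that is locally in $L^p$. When $p>1$, assume in addition that either $\bar M_0$ is bounded or $F$ has a density $f$ with $\omega f\in L^p(\R)$.

(c) $\ell^\infty(\R)$, if (C) holds, $\E\sigma_0^{-1}<\infty$ and $\tau_k=O(k^{-6})$. Here $W$ is tight and has continuous paths.}

\pf By Lemma 3(b), $(\G_n,h\sum R_i)$ has a Gaussian limit in $L^2(J)\times\R^d$, and $S\G_n-\G_n\to0$ in $L^2(J)$ in probability. The function $\psi$ is always locally integrable. In case (b) it is locally in $L^p$. Indeed, $|\psi|\le C\omega f_X$ when $\bar M_0$ is bounded. When $\omega f\in L^p$, formula (\ref{psi}) holds a.e., and Minkowski's inequality gives $\|\psi\|_p\le\|\omega f\|_p\,\E[(M_0+M_*)\sigma_0^{1/p}]$. In view of (\ref{dec}), parts (a) and (b) thus reduce to showing that $\bar\Xi_n\to0$ in $L^p(J)$ in probability.

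(a) We know that $\bar\Xi_n(x)=\op$ for a.e.\ $x$. By Fubini's theorem, $\kappa_n=\Leb\{x\in J:|\bar\Xi_n(x)|>\eta\}=\op$ for each $\eta>0$. Since $\bar\Xi_n=S\D_n-t_n^\top\psi$, Lemma 5 gives $\int_J|\bar\Xi_n|=\Op$. By H\"older's inequality,
\[
\int_J|\bar\Xi_n|^p\le\eta^p|J|+\Big(\int_J|\bar\Xi_n|\Big)^p\kappa_n^{1-p}=\eta^p|J|+\op .
\]

(b) The operator $S$ maps $L^p(J')$ to $L^p(J)$ with norm at most one, and $S\psi\to\psi$ in $L^p(J)$. So it suffices to treat $\Xi_n$ on $J'$. Choose $N^l=\{\bar M>k_l\}$ with $\P(N^l)\le2^{-l}$, taking it empty if $\bar M_0$ is bounded. Outside $N_i^l\cup N_j^l$, (\ref{delta}) gives $|\delta_{ij}|<ch$ on $J'$ for a constant $c$ depending on $l$. By Lemma 2, with probability tending to one,
\[
|\Xi_n(x)|\le\bar t|\psi(x)|+2\sqrt n\{\Lambda_n^\Omega(x+ch)-\Lambda_n^\Omega(x-ch)\}+1+\T_n^{N^l}(x),\qquad x\in J'.
\]
The mean of the second term converges in $L^p(J')$ to $4cf_X$. Its centered part tends to zero in $L^2(J')$ in probability, by (\ref{shift}). With the non-random function $g=\bar t|\psi|+4cf_X+1\in L^p(J')$, we obtain
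\[
\|\Xi_n\|_{L^p(J')}\le\|\min(|\Xi_n|,g)\|_{L^p(J')}+\|\T_n^{N^l}\|_{L^p(J')}+\op .
\]
The first term is $\op$, by Lemma 6(a) with $b=0$ and dominated convergence. The second is either zero or, by Lemma 5(b) or (c), negligible as $l\to\infty$.

(c) The density of $X_0$ is bounded by $\|f\|_\infty\E\sigma_0^{-1}$. Hence $w_k(x)\le C\delta+\tau_k/\delta$ for $0<\delta\le1$, and $\sup_xw_k(x)\le C\tau_k^{1/2}=O(k^{-3})$. By Lemma 3(b) and (c), $(\G_n,h\sum R_i)$ converges in $\ell^\infty(\R)\times\R^d$ to a tight Gaussian limit with continuous paths, and $\sup|S\G_n-\G_n|=\op$. Lemma 6(b) and $\psi\in C_0(\R)$ give $\sup|\bar\Xi_n|=\op$. Now use (\ref{dec}).\epf

\st{Remark 1.} If $f_X$ is Lipschitz, as in Kim and Kim (2016), then $\sup|SF_X-F_X|=O(b^2)$. Part (c) then holds with centering $F_X$ whenever $nb^4\to0$. No lower bound on $b$ is needed. Their expansion has a remainder of order $(nb^4)^{-1/2}$ and a bias of order $(nb^4)^{1/2}$, which cannot both vanish.

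For $X_i=m_\theta(X_{i-1})+\epsilon_i$, formula (\ref{psi}) reads
\[
\psi(x)=-\mathrm{Cov}\big(\dot m_{\theta_0}(X_0),\,f(x-m_{\theta_0}(X_0))\big).
\]
The 2016 variance has the uncentered product moment in place of this covariance, because the dependence of the residuals on $\theta$ is omitted there. The centering is necessary: if $\theta$ is an intercept, $\hat F_c$ does not depend on $\hat\theta$ at all.

\medskip
Some regularity of the stationary law is unavoidable once $p\ge1$.

\st{Theorem 1C.} {\it Let Assumptions 1--4 hold with $\Sigma$ nonsingular, and let $1\le p\le2$. If $W_n$ is tight in $L^p(J)$, then $\nu$ has a density in $L^p$ on the interior of $J$. Consequently, if $d\nu/dF_X\ne0$ holds $F_X$-almost everywhere, then $W_n$ converges weakly in $L^1(J)$ for every $J$ if and only if $F_X$ is absolutely continuous.}

\pf Let $\phi$ be continuous with compact support in the interior of $J$. Since $S\phi\to\phi$ uniformly and $\int_{J'}|\D_n|=\Op$, Lemma 1 and (\ref{shift}) give $\int\phi W_n=\int\phi\,\G_n+\int\phi\,\D_n+\op$.

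Take $G=G^l$ as in Lemma 6. On $G_i\cap G_j$, the function $\phi\,e_{ij}$ vanishes unless $|x-Y_{ij}|\le Ch$. So (\ref{lin}) gives, uniformly over such pairs,
\[
\sqrt n\int\phi\,e_{ij}\,dx=t_n^\top\phi(Y_{ij})D_{ij}(Y_{ij})+o(1).
\]
The other pairs are controlled by (\ref{L1}) and the bound $|\phi(Y_{ij})D_{ij}(Y_{ij})|\le C\bar M_iM_j$. Letting $l\to\infty$, we find
\[
\int\phi\,\D_n=t_n^\top\,\frac1{n^2}\sum_{i,j}\phi(Y_{ij})D_{ij}(Y_{ij})+\op .
\]
The double average integrates a continuous function against the product of the empirical laws of $(\mu_i,\sigma_i,\dot a_i,\dot s_i)$ and $(\epsilon_j,\dot a_j,\dot s_j)$. Almost surely, these laws converge weakly and the $q$th moments of the integrand stay bounded. As $\epsilon_j$ is independent of $(\dot a_j,\dot s_j)$, the limit is $\int\phi\,d\nu$.

Let $(W',\G,Z)$ be a subsequential weak limit of $(W_n,\G_n,t_n)$. Using a countable dense family of functions $\phi$, we get, almost surely,
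\begin{equation}\label{nec}
Z^\top\nu(dx)=(W'(x)-\G(x))\,dx\quad\text{on the interior of }J .
\end{equation}
The vectors $z$ for which $z^\top\nu$ has an $L^p$ density there form a linear subspace. It contains the nondegenerate Gaussian vector $Z$ almost surely, so it is $\R^d$.

For the last assertion, the singular part of $\nu$ is $d\nu/dF_X$ times the singular part of $F_X$. This gives necessity. Sufficiency is Theorem 1B(b).\epf

\section{Specification Test}

The null hypothesis is that (\ref{model}) holds for some $\theta_0$. Let $F_n^X$ be the empirical c.d.f.\ of $X_1,\ldots,X_n$, and let $\hat F_k=SF_n^X$. Both estimates then carry the same smoothing, so their smoothing biases cancel. For a bounded weight $\pi\ge0$ define
\[
V_n=\sqrt n(\hat F_k-\hat F_c),\qquad T_n=\int_J|V_n(x)|^p\pi(x)\,dx .
\]
For $p=2$ this is the statistic of Kim and Kim (2016), except that they smooth $F_n^X$ with $K$ rather than $K*K$. The difference is negligible when $f_X$ is Lipschitz and $nb^4\to0$.

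Critical values come from subsampling (Politis and Romano, 1994). Recompute the statistic, including $\hat\theta$, on each block of $l_B$ consecutive observations together with their lags, using the bandwidth $b_{l_B}$. Let $\hat P_n$ be the empirical law of these $n-l_B+1$ values.

\st{Theorem 2.} {\it Let Assumptions 1, 3 and 4 hold. Assume either the hypotheses of Theorem 1B(a) or (b), or else Condition (C) and $0<p\le2$; in the latter case Assumption 2 is not needed. Put $\beta_i(x)=\one\{X_i\le x\}-F(L_i(x))-Q(x,\epsilon_i)+F_X(x)$. Then
\[
T_n\Rightarrow T=\int_J|V(x)|^p\pi(x)\,dx,
\]
where $V$ is the centered Gaussian limit of $n^{-1/2}\sum_{i\le n}(\beta_i-\psi^\top R_i)$. If $l_B\to\infty$ and $l_B/n\to0$, then $\hat P_n$ converges weakly in probability to the law of $T$. If this law has no atoms, the test that rejects when $T_n$ exceeds the $(1-\alpha)$-quantile of $\hat P_n$ has asymptotic level $\alpha$.}

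\pf Let $\mathbb M_n=h\sum_{i\le n}\beta_i$. By Lemma 1, $V_n=S\mathbb M_n-t_n^\top\psi-\bar\Xi_n+\op$ uniformly in $x$. We have $\bar\Xi_n\to0$ in $L^p(J)$ in probability, by the proof of Theorem 1B or, under (C), by Lemma 6(b).

The $\beta_i$ are bounded martingale differences. Hence $\mathbb M_n$ is approximable in $L^2(J)$, and $\E(\mathbb M_n(y)-\mathbb M_n(x))^2\le4|F_X(y)-F_X(x)|$. The last bound gives $\E\int_J(S\mathbb M_n-\mathbb M_n)^2\le4b$. Therefore
\[
T_n=\Psi\Big(\mathbb M_n,h\sum_{i\le n}R_i\Big)+\op,\qquad\Psi(u,z)=\int_J|u-z^\top\psi|^p\pi .
\]
The map $\Psi$ is uniformly continuous on bounded subsets of $L^2(J)\times\R^d$, and its argument is approximable. This proves $T_n\Rightarrow T$.

It also shows the following. For a bounded Lipschitz $\phi$ and $\eta>0$, there are $m$ and functions $T'_n$ of $\epsilon_{1-m},\ldots,\epsilon_n$ such that $\limsup_n\E|\phi(T_n)-\phi(T'_n)|<\eta$. In $\int\phi\,d\hat P_n$, replace each block statistic by the corresponding shift of $T'_{l_B}$. By stationarity, this costs at most $\eta+o(1)$ in $L^1$. The new average has variance $O((l_B+m)/n)$, and its mean is within $\eta+o(1)$ of $\E\phi(T)$. Thus $\int\phi\,d\hat P_n\to\E\phi(T)$ in probability. For an atomless limit the c.d.f.s converge uniformly in probability, which gives the level.\epf

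\section{Study of a discrete example}

\subsection{Setup}

Let $X_i=\theta_0X_{i-1}+\epsilon_i$ with $0<\theta_0<1$, so that $\mu_i(\theta)=\theta X_{i-1}$ and $\sigma_i\equiv1$. The innovations take values $e_1>\cdots>e_m$, $m\ge2$, with positive probabilities $p_k$. Assumptions 2 and 3 hold, and $\bar M_0$ is bounded. Let $\hat\theta$ satisfy Assumption 4 with $\Sigma>0$, as the least squares slope does. Let $J$ contain the support of $F_X$ in its interior. Although $F$ has no density, the behavior of $W_n$ can be determined exactly.

\st{Theorem 3.} {\it In this model, for $1\le p\le2$, $W_n$ converges weakly in $L^p(J)$ if and only if $F_X$ has a density in $L^p$. It converges weakly in $\ell^\infty(\R)$ to a tight limit with continuous paths if and only if $F_X$ has a continuous density on $\R$. In each case the limit is the Gaussian process $W$.}

\pf Let $\Pi_k$ denote the push-forward of measures by $z\mapsto\theta_0z+e_k$. Then
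\begin{equation}\label{self}
F_X=\sum_kp_k\Pi_kF_X,\qquad\nu=-\sum_kp_k\Pi_k[(z-\E X_0)F_X(dz)].
\end{equation}
Since $|X_0-X_0^{(k)}|\le C\theta_0^k$, Lemma 3(c) applies whenever $F_X$ is H\"older continuous.

\emph{Sufficiency.} The $L^p$ case is Theorem 1B(b). Let $f_X$ be continuous, and let $F_n^-$ be the empirical c.d.f.\ of $X_0,\ldots,X_{n-1}$. With $z_j=(x-\epsilon_j)/\theta_0$ and $\hat\theta>0$,
\begin{equation}\label{ar}
H_n(x,\hat\theta)=\frac1n\sum_jF_n^-\Big(z_j+\frac{ht_n}{\hat\theta}(X_{j-1}-z_j)\Big).
\end{equation}
Outside a fixed compact set, $\D_n$ and $\psi$ vanish for large $n$. On that set, Lemma 3(c) and the continuity of $f_X$ give, uniformly in $x$,
\[
\D_n(x)=\frac{t_n}{n\theta_0}\sum_jf_X(z_j)(X_{j-1}-z_j)+\op=t_n\psi(x)+\op .
\]
The second step groups the terms by the value of $\epsilon_j$ and uses the ergodic theorem and (\ref{self}), which also shows that $\psi\in C_0(\R)$. Conclude as in Theorem 1B(c).

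\emph{Necessity.} Call a measure \emph{regular} on an open set if it has there a density that is locally in $L^p$ or, for the second assertion, continuous. In the $L^p$ case, $\nu$ is regular on $\R$ by Theorem 1C. We show that regularity of $\nu$, in either sense, implies that of $F_X$.

Let $z^*=e_1/(1-\theta_0)$ be the right endpoint of the support, and let $g=e_1-e_2$. On $(z^*-g,\infty)$ only the term $k=1$ contributes to (\ref{self}). Hence $(z-\E X_0)F_X(dz)$ is regular on $(z^*-g/\theta_0,\infty)$. Since $\E X_0<z^*$, $F_X$ is regular on $(z^*-u,\infty)$ for some $u>0$.

Whenever this holds, each $\Pi_kF_X$ with $k\ge2$ is regular on $(z^*-g-\theta_0u,\infty)$. By the first identity in (\ref{self}), $\Pi_1F_X$ is then regular on $(z^*-\min(u,g+\theta_0u),\infty)$. So $u$ can be replaced by $\min(u/\theta_0,u+g/\theta_0)$. The iterates tend to infinity, and $F_X$ is regular on $\R$.

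Finally, suppose $W_n$ converges in $\ell^\infty(\R)$ to a tight limit with continuous paths. It then converges in $L^2(J)$, so $f_X\in L^2$ and $F_X$ is H\"older continuous. By Lemma 3(c), $\G$ has continuous paths. Now (\ref{nec}) shows that $\nu$ has a continuous density, and hence so does $F_X$.\epf

\subsection{Sharpness}

Let $\epsilon_i=\pm1$ with equal probabilities, so that $F_X$ is a Bernoulli convolution.

\emph{The null set in Theorem 1A is needed.} For $\theta_0=1/2$, $F_X$ is uniform on $[-2,2]$. Take $b=0$ and $x=2$. Then $z_j=2$ if $\epsilon_j=1$, and $z_j=6$ otherwise. By (\ref{ar}) and Lemma 3(c),
\[
W_n(2)=\frac{\max(t_n,0)}{4\hat\theta}\cdot\frac1n\sum_j\one\{\epsilon_j=1\}(X_{j-1}-2)+\op=-\tfrac12\max(t_n,0)+\op .
\]
The limit is not Gaussian.

\emph{The restriction $p<1$ in Theorem 1B(a) is needed.} For $\theta_0<1/2$, $F_X$ is carried by a Cantor set of measure zero. It is also singular for $\theta_0=(\sqrt5-1)/2$ (Erd\H os, 1939). By Theorem 3, $W_n$ then fails to converge in $L^1(J)$, and hence in every $L^p(J)$ with $p\ge1$. Theorems 1A, 1B(a) and 2 (with $p<1$) still apply.

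\emph{Discrete innovations are compatible with the strongest conclusion.} Solomyak (1995) proved that $f_X$ exists and lies in $L^2$ for almost every $\theta_0\in(1/2,1)$, and that it is continuous for almost every $\theta_0\in(2^{-1/2},1)$. For the former values, the quadratic statistic has the limit given in Theorem 2. For the latter, the functional central limit theorem holds uniformly on $\R$, although the innovations take only two values.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item A\"it-Sahalia, Y. (1996). Testing continuous-time models of the spot interest rate. {\it Rev. Financial Studies} 9, 385--426.
\item B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. {\it Ann. Statist.} 42, 1598--1634.
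\item Corradi, V. and Swanson, N. R. (2005). Bootstrap specification tests for diffusion processes. {\it J. Econometrics} 124, 117--148.
\item Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. {\it Stochastic Process. Appl.} 84, 313--342.
\item Erd\H os, P. (1939). On a family of symmetric Bernoulli convolutions. {\it Amer. J. Math.} 61, 974--976.
\item Fan, L. and Glynn, P. W. (2026). Statistical inference for Markov chains with known structure. arXiv:2612.43484.
\item Kim, K. H. and Kim, J. (2016). Specification test based on convolution-type distribution function estimates for non-linear auto-regressive processes. arXiv:1603.00800.
\item Kim, K. H., Koul, H. L. and Kim, J. (2023). A specification test based on convolution-type distribution function estimates for non-linear autoregressive processes. In {\it Essays in Honor of Joon Y. Park: Econometric Theory}. Emerald.
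\item Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. {\it Econometric Theory} 31, 1078--1101.
\item Martin, V., Nishiyama, Y., Stachurski, J. and Xie, Y. (2026). A new approach to goodness of fit for ergodic Markov processes. arXiv:2608.03088.
\item M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2006). Efficient prediction for linear and nonlinear autoregressive models. {\it Ann. Statist.} 34, 2496--2533.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. {\it Ann. Statist.} 22, 2031--2050.
\item Rudin, W. (1987). {\it Real and Complex Analysis}, 3rd ed. McGraw-Hill.
\item Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. {\it Ann. Statist.} 35, 815--843.
\item Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erd\H os problem). {\it Ann. of Math.} 142, 611--625.
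\item Truquet, L. (2019). Root-$n$ consistent estimation of the marginal density in semiparametric autoregressive time series models. {\it Bernoulli} 25. Preprint version: arXiv:1610.09272.
\item Wu, W. B. (2007). Strong invariance principles for dependent random variables. {\it Ann. Probab.} 35, 2294--2320.
\item Zhao, Z. (2010). Density estimation for nonlinear parametric models with conditional heteroscedasticity. {\it J. Econometrics} 155, 71--82.
\end{list}

\end{document}
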